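\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tphi}{\tilde{\phi}}

\title{In-Context Reward Adaptation under Heterogeneous Caution and Latency: Three Timed Responses Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Response times can reveal how strongly people prefer one model output to another. Existing guarantees for reward learning let annotators differ in their preferences but assume a shared decision boundary and non-decision time, so that a fast answer can be read as a strong preference. We remove this assumption. In the drift--diffusion model, we allow bounded rewards, boundaries and non-decision times to have an arbitrary joint distribution, and we ask how many timed responses each annotator must give before the average reward can be learned. The answer is three. With two responses, the minimax error does not tend to zero as the number $M$ of annotators grows. With three responses to one comparison it decays polynomially, and with four the minimax squared error is $M^{-1+o(1)}$. Repetition can also be avoided: four timed responses to unrelated comparisons identify the entire joint distribution of the four rewards, although each annotator then has six unknown parameters. These results yield feedback signals with which a single trained linear-attention layer adapts in context to any unseen group of humans, whatever their caution and latency.
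\end{abstract}

\section{Introduction}

Reinforcement Learning from Human Feedback (RLHF) fits a reward model to comparisons made by many people \cite{ouyang}. These people disagree, and each usually supplies only a few labels. A basic goal is to learn their average reward. A few binary labels per person cannot do this, because a weak preference held by many can produce the same labels as a strong preference held by few \cite{sith,golz,aiyer}.

Response time offers a way out. In the drift--diffusion model of choice \cite{ratcliff,ez}, stronger preferences lead to faster answers. Sun, Xu and Wei \cite{sun} use this for in-context reward adaptation. They divide the mean choice by the mean response time over $K$ responses to a comparison, and show that a linear-attention layer fed with this ratio adapts to unseen humans as $K$ and the context lengths grow. Echenique, Fallah, Huang and Jordan \cite{efhj} show that one timed response per annotator identifies the population-average reward.

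Both results assume that everyone decides on the same clock. In practice, a slow answer may come from a weak preference, a cautious person or a slow reader. The model describes the last two by the \emph{decision boundary} and the \emph{non-decision time}. These vary across people and may be correlated with what people want, in which case time-based methods give extra weight to whoever answers quickly. The analysis of heterogeneous boundaries is left as future work in \cite{efhj}. Estimating each person's parameters does not solve the problem, since it needs a growing number of responses per person.

In this work, we let boundaries and non-decision times be unbounded and arbitrarily dependent on preferences, and we show that a fixed number of responses is still enough. Table~\ref{tab} summarizes the results. Three is the least number of timed responses that allows uniformly consistent learning. With a fourth, the error has the same exponent as if every annotator reported a numerical reward. Four responses also suffice when no comparison is repeated and nothing is assumed about how the four rewards are related.

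\begin{table}[h]
\centering
\caption{Minimax squared error for the average reward, from $M$ annotators with arbitrary boundaries and non-decision times. The exponent $\eta$ depends only on the reward range.}
\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Feedback per annotator & Error & Source\\
\midrule
any fixed number of untimed choices & bounded away from $0$ & \cite{aiyer}\\
one or two timed responses & bounded away from $0$ & Theorem~\ref{thm:imp}\\
four timed responses, arbitrary comparisons & tends to $0$ & Theorem~\ref{thm:general}\\
three timed responses, one comparison & $\mathcal O(M^{-1/(1+\eta)})$ & Theorem~\ref{thm:rates}\\
four timed responses, one comparison & $M^{-1+o(1)}$ & Theorem~\ref{thm:rates}\\
\bottomrule
\end{tabular}
\end{table}

Each upper bound comes from a fixed function of one annotator's responses whose mean is almost exactly that annotator's reward. Such a function can replace the ratio of \cite{sun} in the prompt, with no change to the architecture.

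\subsection*{Related Work}

\paragraph{Reward modeling with heterogeneous preferences.}
Fitting one Bradley--Terry model to a mixed population aggregates by Borda count \cite{sith}, and with one comparison per user every method loses average utility in the worst case \cite{golz}. Aiyer and Shao \cite{aiyer} show that ranking by average utility at resolution $\varepsilon$ needs a budget of $\Theta(\log(1/\varepsilon))$ repeated untimed comparisons, although a randomized rule uses only $\mathcal O(1)$ in expectation. With response times, our budget is three for every $\varepsilon$.

\paragraph{Learning from response times.}
The estimators of \cite{li,sawarni,efj} learn a reward shared by all annotators. The closest work is \cite{efhj}, which constructs an unbiased one-response estimator of the drift for a known boundary, proves consistency for a common unknown boundary, and discusses relaxations in its appendices. We follow its strategy of seeking a statistic with a prescribed conditional mean, which also underlies functional differencing in panel data \cite{bonhomme}. Psychometric models allow person-specific boundaries under parametric population laws \cite{molenaar}. For Brownian motion with one barrier and no delay, Alvarez, Borovi\v{c}kov\'a and Shimer \cite{abs} show that two durations per person partially identify the distribution of drift and barrier. Their two durations share one drift and have inverse Gaussian densities. Our setting has two barriers, unknown delays and, in Theorem~\ref{thm:general}, a new drift for each response.

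\paragraph{In-context learning.}
We use the linear-attention model of \cite{zhang,sun}, and our analysis of its training follows theirs. The failure of binary labels proved in \cite{sun} concerns that one-layer model; deeper transformers can run logistic regression in context \cite{bai}. Our lower bound concerns groups of humans and holds for every learner.

\section{In-Context Learning Framework with Heterogeneous Decision Processes}

\subsection{Human Preference and Response Time Model}

An annotator has a boundary $a>0$ and a non-decision time $t_0\ge0$, and answers $K$ comparisons. On comparison $j$, evidence follows a standard Brownian motion with drift $v_j$, started at $0$ and stopped at $\pm a$. The $K$ motions are independent. The choice $z_j\in\{\pm1\}$ is the sign of the exit point, and the response time $t_j$ is $t_0$ plus the exit time. Choices then follow the Bradley--Terry model \cite{bt}:
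\[
\mathbb P(z_j=1)=\frac1{1+e^{-r_j}},\qquad \E z_j=\tanh(r_j/2),\qquad r_j:=2av_j .
\]
As in \cite{sun}, the log-odds $r_j$ is the reward difference between the two options, and we call it the \emph{reward}. A personal noise level is also covered, since dividing the evidence by it gives the model above.

Fix $R>0$. A \emph{population} is any probability distribution of
\[
(r_1,\dots,r_K,a,t_0)\in[-R,R]^K\times(0,\infty)\times[0,\infty).
\]
We call this the \emph{general design}. In the \emph{repeated design}, used in \cite{sun,aiyer}, all $K$ responses concern one comparison, so that $r_1=\dots=r_K$.

\subsection{Limits of Existing Signals}

The choice-to-time ratio converges, as the number of repetitions grows, to
\[
\frac{\E z}{\E t}=\frac{\tanh(r/2)}{t_0+2a^2\tanh(r/2)/r}.
\]
This equals $2r$ when $a=1/2$ and $t_0=0$. Otherwise it is rescaled by a personal factor, and it is nonlinear in $r$ whenever $t_0>0$. More repetitions do not remove either effect.

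We therefore ask for more. Let $h$ be a real function of the rewards. An \emph{$\varepsilon$-signal for $h$} is a bounded measurable function $S(z_1,t_1,\dots,z_K,t_K)$ such that
\[
\bigl|\E[S\mid r,a,t_0]-h(r)\bigr|\le\varepsilon
\]
for all rewards allowed by the design, all $a>0$ and all $t_0\ge0$. In every population, the average of $S$ over $M$ independent annotators estimates $\E h(r)$ with squared error at most
\begin{equation}\label{eq:mse}
\varepsilon^2+\|S\|_\infty^2/M .
\end{equation}

\subsection{In-Context Reward Adaptation via Transformers}\label{sec:icl}

\paragraph{Preference demonstrations.}
For in-context adaptation only, we take rewards to be linear: $r=\tphi^\top\theta$, with difference feature $\|\tphi\|\le B$ and personal parameter $\|\theta\|\le R/B$ in $\R^d$. A \emph{group} $\G$ is a distribution of annotators, and $\bar\theta_\G$ is its mean parameter. A human type in the sense of \cite{sun} is a group with a single $\theta$, $a=1/2$ and $t_0=0$.

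Given $\G$, demonstrations are i.i.d., and each comes from a fresh annotator who gives $K$ responses. The feature $\tphi$ of the first comparison has a fixed law $P_{\tphi}$ and is independent of $(\G,\theta)$. The parameters $a,t_0$, and in the general design the other features, may depend arbitrarily on $(\G,\theta,\tphi)$.

\paragraph{Prompt and prediction.}
Column $l$ of the prompt is $(\tphi^l,S^l)$, where $S^l$ is a signal computed from the $l$-th annotator. With $N$ columns and query $\tphi^q$, the linear-attention layer with trainable matrix $U\in\R^{d\times d}$ outputs
\[
\hat o^q=\frac1N\sum_{l=1}^N S^l(\tphi^l)^\top U\tphi^q .
\]

\paragraph{Training objective.}
Training minimizes $L_N(U)=\frac12\E(\hat o^q-S^q)^2$. Here $\G$ is drawn from a training distribution $\mathcal H$, and $(\tphi^q,S^q)$ is one more demonstration from $\G$.

\section{Impossibility of Reward Adaptation from Two Timed Responses}

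We first show that heterogeneous timing can erase the benefit of response times (see Appendix~\ref{app:imp} for the proof).

\begin{theorem}[Failure with Two Responses]\label{thm:imp}
For every $R>0$, the following hold in the repeated design, and hence in the general design.
\begin{enumerate}
\item[i.] Let $K\le2$. There is $\Delta=\Delta(R)>0$ such that, for every $M$ and $\varepsilon>0$, two populations with mean rewards $\Delta$ and $-\Delta$ generate samples of $M$ annotators within total variation $\varepsilon$. The minimax squared error for $\E r_1$ is therefore at least $\Delta^2$ for every $M$.
\item[ii.] Let $K=1$. There are two populations with $t_0=0$ and $\E a^{-2}<\infty$ that generate exactly the same law of $(z,t)$, while their mean rewards have opposite signs and so do their mean drifts.
\end{enumerate}
\end{theorem}

Part (ii) shows that the identification result of \cite{efhj} does not extend to arbitrary heterogeneous boundaries. Part (i) applies to in-context learning with $d=1$ and $\tphi=\pm1$. For any context length, there are two groups with opposite average preferences that no architecture can reliably tell apart.

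The reason is a symmetry. At a fixed reward, changing $(a,t_0)$ applies an increasing affine map to all of a person's response times. Two times have no invariant under such maps except their order. Three times have one, namely the ratio of two gaps, and four times have two. The next section shows that these invariants suffice.

\section{In-Context Reward Adaptation with Three or Four Timed Responses}

\subsection{Signals That Are Robust to Caution and Latency}

Our first positive result needs no repeated comparison (see Appendix~\ref{app:general} for the proof).

\begin{theorem}[Four Arbitrary Comparisons]\label{thm:general}
In the general design with $K=4$, every continuous $h:[-R,R]^4\to\R$ has an $\varepsilon$-signal for every $\varepsilon>0$. In particular, the law of the observations determines the joint law of $(r_1,r_2,r_3,r_4)$, and $\E h(r)$ can be estimated consistently, uniformly over all populations.
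\end{theorem}

Thus the data determine the average preference, its dispersion, and its correlation across questions. With repetition, three responses suffice and the size of the signal can be controlled (see Appendix~\ref{app:rates} for the proof).

\begin{theorem}[Three and Four Repeated Responses]\label{thm:rates}
Consider the repeated design. Let $h$ be an entire function that is real on $\R$, for example $h(r)=r$.
\begin{enumerate}
\item[i.] If $K=3$, there are $\eta=\eta(R)<\infty$ and $C=C(R,h)$ such that, for every $\varepsilon\in(0,1)$, $h$ has an $\varepsilon$-signal with $\|S\|_\infty\le C\varepsilon^{-\eta}$.
\item[ii.] If $K=4$, the same holds for \emph{every} $\eta>0$, with $C=C(R,h,\eta)$.
\end{enumerate}
\end{theorem}

Taking $\varepsilon=M^{-1/(2+2\eta)}$ in \eqref{eq:mse} gives squared error $\mathcal O(M^{-1/(1+\eta)})$. Even if rewards were observed directly, estimating their mean would incur minimax squared error of order $M^{-1}$. This establishes the rates in Table~\ref{tab}.

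One may prefer to measure utility by the drift $v=r/(2a)$, as in \cite{efhj}. The two conventions differ when boundaries vary, and our proofs cover both (see Appendix~\ref{app:icl}).

\begin{corollary}[Average Drift]\label{cor:drift}
For every $C_0$, the three upper bounds in Table~\ref{tab} also hold for estimating $\E v_1$, uniformly over populations with $\E a^{-2}\le C_0$.
\end{corollary}

\subsection{Geometric Interpretation}

Put $\lambda_j=(r_j/\pi)^2$, and consider the event that response $K$ is the fastest. On this event the $K-1$ gaps $t_j-t_K$ follow a signed mixture of products of exponential laws. The components, or \emph{modes}, are indexed by vectors $n$ of positive odd integers. Mode $n$ has rates proportional to $\lambda_j+n_j^2$ and weight about $e^{-\pi|n|/2}$.

Taking gaps removes $t_0$. Keeping only ratios of rates removes $a$, and amounts to viewing $(\lambda_j)_j$ in perspective from the point $(-n_j^2)_j$. The data therefore superimpose infinitely many projections of the reward distribution. A single projection loses information, but infinitely many can determine a compactly supported measure \cite{renyi}. This is why counting parameters does not rule out Theorem~\ref{thm:general}.

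The difficulty is to separate the projections, and we do so by arithmetic. For Theorem~\ref{thm:general}, we find modes whose images meet only modes of exponentially smaller weight. For Theorem~\ref{thm:rates}, we fix one mode and cancel the others by a convergent series. With four responses, the resulting test function is holomorphic on nearly the whole domain of a Laplace transform, so turning it into a signal costs little variance.

\subsection{Inference on an Unseen Group}

We now return to the transformer. Write $\Sigma=\E[\tphi\tphi^\top]$. The next two statements are proved in Appendix~\ref{app:icl}.

\begin{theorem}[Training and Adaptation]\label{thm:icl}
Assume that $\Sigma$ and $\E_{\G\sim\mathcal H}[\bar\theta_\G\bar\theta_\G^\top]$ are positive definite. There are $\varepsilon_0,C>0$, depending only on these matrices, $B$ and $R$, with the following property. If $S$ is an $\varepsilon$-signal for $h(r)=r_1$ with $\varepsilon\le\varepsilon_0$ and $\|S\|_\infty\le b$, then:
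\begin{enumerate}
\item[i.] $L_N$ is strongly convex, and its minimizer satisfies $\|U_N^*-\Sigma^{-1}\|_F\le Cb^2/N$.
\item[ii.] Given $M$ demonstrations from any group $\G_{\rm new}$, the trained layer satisfies
\[
\E\bigl(\hat o^q-\bar\theta_{\G_{\rm new}}^\top\tphi^q\bigr)^2\le C\bigl(\varepsilon^2+b^2/M+b^4/N^2\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Robust In-Context Adaptation]\label{cor:icl}
Let $N\ge M$. For a suitable signal depending on $M$, the error in Theorem~\ref{thm:icl}(ii) tends to zero with four arbitrary comparisons per annotator. It is $\mathcal O(M^{-1/(1+\eta(R))})$ with three repeated responses, and $\mathcal O(M^{-1+\delta})$ for any given $\delta>0$ with four. These bounds are uniform over $\G_{\rm new}$.
\end{corollary}

The new group need not resemble any training group in its preferences, caution or latency.

\section{Limitations}

Our results are theoretical. The constants in Theorem~\ref{thm:rates} are very large, and Theorem~\ref{thm:general} is an existence result with no rate, so practical signals remain to be designed. We assume an unbiased starting point, conditionally independent responses, and values of $a$ and $t_0$ that stay fixed over one person's $K$ responses. Memory can violate independence in the repeated design. The lower bound in Theorem~\ref{thm:imp}(i) uses widely dispersed timing parameters, and it does not settle $K=2$ when these are bounded or $t_0$ is known. We also leave open whether three unrelated comparisons suffice, and whether the exact rate $M^{-1}$ is attainable.

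\section{Conclusion}

Response times remain informative about preference strength when every annotator has an unknown boundary and non-decision time. Three timed responses per person are necessary and sufficient to learn the average reward uniformly over such populations. Four repeated responses give the optimal exponent, and four unrelated ones identify the joint reward distribution. In each case the information can be placed in one number per annotator, from which a single attention layer adapts to unseen groups.

\newpage
\appendix

\section*{Notation for the Proofs}

Let
\[
H(x)=\cosh\bigl(\tfrac\pi2\sqrt x\bigr),\qquad c=\frac{8a^2}{\pi^2},\qquad \lambda_j=\frac{r_j^2}{\pi^2},\qquad \Lambda=\max\{1,R^2/\pi^2\}.
\]
The function $H$ is entire, with zeros at $-n^2$ for odd $n$. Write $t_j=t_0+c\tau_j$. We use the following classical facts about the exit of Brownian motion from a symmetric interval \cite{cox,efj}. Given the annotator's parameters, $z_j$ and $\tau_j$ are independent, and $\tau_j$ has Laplace transform and density
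\begin{equation}\label{eq:exit}
\E e^{-s\tau_j}=\frac{H(\lambda_j)}{H(\lambda_j+s)},\qquad
p_{\lambda_j}(t)=\frac4\pi H(\lambda_j)\sum_{n=1,3,5,\dots}\chi(n)\,n\,e^{-(\lambda_j+n^2)t},
\end{equation}
where $\chi(n)=(-1)^{(n-1)/2}$.

Put $k=K-1$ and $A=(\tau_j-\tau_K)_{j\le k}$, so that the observed gaps $t_j-t_K$ form the vector $cA$. Fix $\beta\in[0,1/2)$. The theorems use $\beta=0$; other values are needed only for Corollary~\ref{cor:drift}. Let $\mathcal F$ consist of the functions
\[
f(A)=f^\circ(A)\prod_{j\le k}A_j^{-\beta}\ \text{ on }(0,\infty)^k,\qquad f=0\ \text{ elsewhere},
\]
with $f^\circ$ bounded, measurable and invariant under positive scaling. Set $\|f\|=\sup|f^\circ|$. Then $f(cA)=c^{-k\beta}f(A)$. In particular, $f(A)$ is observable when $\beta=0$.

A \emph{mode} is a vector $n$ of $k$ positive odd integers, with Euclidean norm $|n|$. Let $\bar\lambda=\lambda_1+\dots+\lambda_K$ and $\kappa(\lambda)=(4/\pi)^k\prod_{j\le K}H(\lambda_j)$, and define
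\[
\mu^n=(\lambda_j+n_j^2)_{j\le k},\qquad
W_n(\lambda)=\kappa(\lambda)\,\frac{\prod_{j\le k}\chi(n_j)\,n_j\,(\mu_j^n)^{\beta-1}}{H(\bar\lambda+|n|^2)},\qquad
\T\psi(\lambda)=\sum_nW_n(\lambda)\,\psi(\mu^n).
\]
The test functions $\psi$ are always bounded and homogeneous of degree zero. We also regard them as functions of $x=(\log(\mu_j/\mu_1))_{2\le j\le k}$. Finally, let
\[
V_\alpha=\{\mu\in(\C\setminus\{0\})^k:|\arg\mu_j|\le\alpha\text{ for all }j\},\qquad 0<\alpha<\pi/2 .
\]
Appendix~\ref{app:lemmas} contains two self-contained lemmas used below. Lemma~\ref{lem:weights} bounds the weights $W_n$, and Lemma~\ref{lem:realize} turns a holomorphic $\psi$ into some $f\in\mathcal F$ with $\E f(A)\approx\T\psi$.

\section{Proof of Theorem \ref{thm:imp}}\label{app:imp}

\begin{proof}
For Part (i) it suffices to treat $K=2$. We match the choices by moments, as in \cite{golz,aiyer}, and hide the times by averaging over the affine group, as in the Hunt--Stein argument \cite{lehmann}.

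Fix $0<r'<r''\le R$. Let $\mathcal P^+$ put masses proportional to $\tanh(r'/2)$ at $r''$ and to $\tanh(r''/2)$ at $-r'$. Let $\mathcal P^-$ be its reflection. Under both laws $\tanh(r/2)$ has mean zero and the same second moment, so $(z_1,z_2)$ has the same law. The mean $\Delta$ of $\mathcal P^+$ is positive because $r\coth(r/2)$ is strictly increasing for $r>0$.

Independently of $r$ and of each other, draw $\log c$ uniformly from $[0,X]$ and $t_0$ uniformly from $[0,X']$. Fix one of the four values of $r$. Conditioning on $(c,\tau_1,\tau_2)$ shows that $(t_1,t_2-t_1)$ is within total variation $e^X\E\tau_1/X'$ of $(t_0,c(\tau_2-\tau_1))$. Conditioning on $(\tau_1,\tau_2)$ shows that the latter is within
\[
\E\min\bigl\{1,\bigl|\log|\tau_2-\tau_1|\bigr|/X\bigr\}
\]
of $(t_0,c\operatorname{sgn}(\tau_2-\tau_1))$. The sign is a fair coin, so this last law does not depend on $r$. Both errors become arbitrarily small on taking $X$ large and then $X'$ large.

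Given $r$, the choices are independent of the times. Hence the two laws for one annotator can be brought within $\varepsilon/M$, and the laws of the samples within $\varepsilon$. The absolute risks of any estimator under the two populations then sum to at least $2\Delta(1-\varepsilon)$. Jensen's inequality and $\varepsilon\to0$ give the minimax bound.

For Part (ii), keep $\mathcal P^\pm$ and set $t_0=0$. Let $\tau'$ and $\tau''$ be independent with the laws \eqref{eq:exit} for $r'$ and $r''$. Give annotators with reward $\pm r'$ a value of $c$ distributed as $\tau''$, and those with reward $\pm r''$ a value distributed as $\tau'$. For each of the four rewards, $t$ has the law of $\tau'\tau''$. So in both populations $z$ is a fair coin independent of $t$. The decay of the Laplace transform in \eqref{eq:exit} gives $\E a^{-2}<\infty$.

The two mean drifts are negatives of each other. They are nonzero exactly when the analytic function $r\mapsto r\coth(r/2)/\E_r\tau^{-1/2}$ takes different values at $r'$ and $r''$. As $r\to\infty$,
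\[
\E_r\tau^{-1/2}=\int_0^\infty\frac{H(\lambda)}{H(\lambda+s)}\frac{ds}{\sqrt{\pi s}}
\le2\int_0^\infty e^{-\frac\pi2(\sqrt{\lambda+s}-\sqrt\lambda)}\frac{ds}{\sqrt{\pi s}}=\mathcal O(\sqrt r).
\]
The function is therefore not constant on $(0,\infty)$, nor on $(0,R]$, and suitable $r',r''$ exist.
\end{proof}

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

\begin{proof}
Here $k=3$. We first show that the functions $\T\psi$, for $\psi$ continuous and compactly supported in $x\in\R^2$, are dense in $C([0,\Lambda]^4)$. Let $\nu_0$ be a finite signed measure that annihilates all of them, and put $d\nu=\kappa\,d\nu_0$. Since $\kappa>0$, by the Hahn--Banach theorem it suffices to prove $\nu=0$.

\paragraph{Step 1: isolated modes.}
Fix a power of two $q\ge\max\{2,\Lambda\}$ and an odd integer $p\ge3q^2\Lambda$. For odd $m>q$ let
\[
n^*=(p,\,m-q,\,m+q).
\]
We claim that, for all large $m$, if $|n|\le\frac32|n^*|$ and $\mu^n(\lambda')=\gamma\,\mu^{n^*}(\lambda)$ for some $\gamma>0$ and $\lambda,\lambda'\in[0,\Lambda]^4$, then $n=n^*$. All error terms in this step are uniform as $m\to\infty$ with $p,q$ fixed.

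Write $n=(n_1,s-g,s+g)$ with integers $s,g$. The first coordinate gives $\gamma\ge1/(\Lambda+p^2)$, and the sum of the coordinates gives $\gamma\le9/4+o(1)$. The last two coordinates give $(s\pm g)^2=\gamma(m\pm q)^2+\mathcal O(1)$. Taking square roots,
\begin{equation}\label{eq:sg}
s=\sqrt\gamma\,m+\mathcal O(1/m),\qquad g=\sqrt\gamma\,q+\mathcal O(1/m).
\end{equation}
Thus $0<g<2q$ and $\gamma=g^2/q^2+o(1)$. The first coordinate now yields
\[
|qn_1-gp|\,(qn_1+gp)=q^2|\gamma\lambda_1-\lambda_1'|+o(1)\le\tfrac94q^2\Lambda+o(1)<p .
\]
Since $qn_1+gp>p$, we get $qn_1=gp$. As $p$ is odd and $q$ is a power of two, $q$ divides $g$. Hence $g=q$, $n_1=p$ and $\gamma=1+o(1)$.

Subtracting the second coordinate from the third gives $|s-\gamma m|\le(1+\gamma)\Lambda/(4q)\le\frac12+o(1)$. By \eqref{eq:sg}, $\gamma m=s^2/m+o(1)$ and $s/m=1+o(1)$. So $|s-m|\le\frac12+o(1)$, which forces $s=m$ and proves the claim.

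\paragraph{Step 2: exact identities.}
Let $P$ be a polynomial in two variables. For \emph{real} $m>q$, put $n=(p,m-q,m+q)$, $\mu_j=\lambda_j+n_j^2$ and
\[
\mathcal J(m)=\int P\Bigl(\frac{\mu_1}{\mu_2},\frac{\mu_3}{\mu_2}\Bigr)\prod_{j\le3}\Bigl(\frac{\mu_j}{n_j^2}\Bigr)^{\beta-1}
\exp\Bigl(-\frac\pi2\Bigl(\sqrt{\bar\lambda+|n|^2}-|n|\Bigr)\Bigr)\,d\nu(\lambda).
\]
Let $m$ be large and odd. By Step 1, the compact image of mode $n^*$ in the $x$-plane is disjoint from the images of the finitely many other modes of norm at most $\frac32|n^*|$. Tietze's theorem gives a compactly supported continuous $\psi$ that equals $P(\mu_1/\mu_2,\mu_3/\mu_2)$ on the first image, vanishes on the others, and is bounded uniformly in $m$.

Divide the identity $\int\T\psi\,d\nu_0=0$ by $2e^{-\pi|n^*|/2}\prod_j\chi(n_j^*)(n_j^*)^{2\beta-1}$. Lemma~\ref{lem:weights} and the relation $1/\cosh y=2e^{-y}(1+\mathcal O(e^{-2y}))$ give $\mathcal J(m)=\mathcal O(e^{-m/2})$ along the odd integers.

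The integrand of $\mathcal J$ is holomorphic in $1/m$ on a disc around $0$ that does not depend on $\lambda$. For the exponential factor, this follows from $|n|^2=2m^2+2q^2+p^2$ and
\[
\sqrt{\bar\lambda+|n|^2}-|n|=\frac{\bar\lambda}{\sqrt{\bar\lambda+|n|^2}+|n|}.
\]
The exponential decay forces every Taylor coefficient of $\mathcal J$ in $1/m$ to vanish. Since $\mathcal J$ is real-analytic on $(q,\infty)$, we conclude that
\begin{equation}\label{eq:J}
\mathcal J(m)=0\quad\text{for all real }m>q,\text{ all odd }p\ge3q^2\Lambda\text{ and all polynomials }P.
\end{equation}

\paragraph{Step 3: all moments vanish.}
We prove by induction on $i\ge0$ that $\int\bar\lambda^iQ(\lambda_1,\lambda_2,\lambda_3)\,d\nu=0$ for every continuous $Q$. Suppose this holds for all smaller exponents. Fix $\rho>0$, put $m=\rho p$, and let $p\to\infty$ through the odd integers. Uniformly in $\lambda$, we have $\mu_j/n_j^2\to1$ and
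\[
u_1:=n_2^2\frac{\mu_1}{\mu_2}-n_1^2\to\lambda_1-\frac{\lambda_2}{\rho^2},\qquad
u_3:=n_2^2\frac{\mu_3}{\mu_2}-n_3^2\to\lambda_3-\lambda_2 .
\]
Apply \eqref{eq:J} with $P=(\xi_1u_1+\xi_3u_3)^l$, for real $\xi_1,\xi_3$ and an integer $l\ge0$. The exponential factor equals $E_p(\bar\lambda/|n|)$, where
\[
E_p(y)=\exp\Bigl(-\frac\pi2\cdot\frac{y}{1+\sqrt{1+y/|n|}}\Bigr)\longrightarrow e^{-\pi y/4}
\]
uniformly on the complex unit disc. All other factors depend only on $\lambda_1,\lambda_2,\lambda_3$. By the induction hypothesis, the Taylor terms of $E_p$ of degree less than $i$ contribute zero. Multiplying by $|n|^i$ and passing to the limit gives
\[
\int\bar\lambda^i\bigl(\xi_1(\lambda_1-\lambda_2/\rho^2)+\xi_3(\lambda_3-\lambda_2)\bigr)^l\,d\nu=0 .
\]
Hence the polynomial $\xi\mapsto\int\bar\lambda^i(\xi_1\lambda_1+\xi_2\lambda_2+\xi_3\lambda_3)^l\,d\nu$ vanishes on the open set $\{\xi_1>0,\ \xi_2+\xi_3<0\}$, and so vanishes identically. This proves the assertion for monomials $Q$, and then for continuous $Q$ by the Weierstrass theorem. Since $\lambda_4=\bar\lambda-\lambda_1-\lambda_2-\lambda_3$, all moments of $\nu$ vanish. Thus $\nu=0$, and density follows.

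\paragraph{Step 4: the signal.}
A compactly supported continuous $\psi$ is a uniform limit of its Gaussian convolutions in $x$. These are entire and bounded on $V_{\pi/4}$. By density and Lemmas~\ref{lem:weights} and~\ref{lem:realize}, every continuous real function on $[0,\Lambda]^4$ is a uniform limit of functions $\lambda\mapsto\E f(A)$ with real $f\in\mathcal F$.

We may assume that $h$ is a polynomial. Both $r_j^2$ and $r_j\coth(r_j/2)$ are continuous functions of $\lambda_j$, so
\[
h(r)=\sum_{J\subseteq\{1,2,3,4\}}F_J(\lambda)\prod_{j\in J}\tanh(r_j/2)
\]
with continuous $F_J$. Choose $f_J\in\mathcal F$ with $|\E f_J(A)-F_J|\le\varepsilon/16$, and set $S=\sum_Jf_J(cA)\prod_{j\in J}z_j$. The choices are independent of one another and of the times, so $|c^{k\beta}\E S-h(r)|\le\varepsilon$. For $\beta=0$ this is an $\varepsilon$-signal.

Two populations with the same law of observations have the same $\E S$, and hence the same $\E h(r)$ for every continuous $h$. Uniform consistency follows from \eqref{eq:mse} by letting $\varepsilon\to0$ slowly with $M$.
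\end{proof}

\section{Proof of Theorem \ref{thm:rates}}\label{app:rates}

\begin{proof}
Here $k\in\{2,3\}$ and all $\lambda_j$ equal one number $\lambda$. Write $h(r)=F_0+\tanh(r/2)F_1$, where
\[
F_0=\tfrac12\bigl(h(r)+h(-r)\bigr),\qquad F_1=\tfrac12\bigl(h(r)-h(-r)\bigr)\coth(r/2).
\]
Both are even in $r$. As functions of $\lambda$, their only possible poles are at $-4,-16,\dots$. We use the variable $\zeta=\lambda+1$, which ranges over $I=[1,1+\Lambda]$. Then $F_0$, $F_1$ and all $W_n$ are holomorphic on $\C\setminus(-\infty,0]$.

It suffices to find, for $F\in\{F_0,F_1\}$, some $f\in\mathcal F$ with
\begin{equation}\label{eq:goal}
\sup_I|\E f(A)-F|\le\varepsilon/2,\qquad\|f\|\le C\varepsilon^{-\eta}.
\end{equation}
Indeed, if $f_0,f_1$ are these functions, then $S=\operatorname{Re}f_0(cA)+z_1\operatorname{Re}f_1(cA)$ satisfies $|c^{k\beta}\E S-h(r)|\le\varepsilon$.

\paragraph{Step 1: a coordinate adapted to one mode.}
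Fix $\delta\in(0,1/4]$ and $Y\in(\pi/2,\pi)$. Choose $w\ge1$ so large that
\[
e^w\ge1+\Lambda,\qquad 2\pi^2/w^2\le\delta,\qquad e^{-5w}\le\tfrac89\sin Y .
\]
Let $\Omega=\{e^{-5w}\le|\zeta|\le e^{5w},\ |\arg\zeta|\le Y\}$, and let $\Upsilon$ be the union of its two straight sides. For a large even integer $m$, define
\begin{align*}
k=2:&\qquad n^*=(m-1,m+1),&Z(\mu)&=2m\,\frac{\mu_1+\mu_2}{\mu_2-\mu_1}-m^2,\\
k=3:&\qquad n^*=(1,m-1,m+1),&Z(\mu)&=\frac{2m^2\mu_1}{\mu_2+\mu_3-2\mu_1}.
\end{align*}
For each mode, $\gamma_n(\zeta):=Z(\mu^n)$ is a real affine function of $\zeta$ or is identically $\infty$. We have $\gamma_{n^*}(\zeta)=\zeta$, and more generally
\[
\gamma_{jn^*}(\zeta)=1+(\zeta-1)/j^2,\qquad j=1,3,5,\dots
\]
Call a mode \emph{active} if $\gamma_n(I)$ meets $[e^{-4w},e^{4w}]$. The \emph{multiples} $jn^*$ are active. Call any other active mode \emph{flat} if $|\gamma_n'|\le e^{-9w}/8$, and \emph{steep} otherwise. We claim that the following hold for all large $m$.
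\begin{enumerate}
\item[(a)] Every flat mode has $|n|\ge\frac32|n^*|$.
\item[(b)] There are a rational function $P(\mu)$, homogeneous of degree zero, and an integer $D\ge0$ such that $Q=P\,(Z+1)^{-D}$ is holomorphic and bounded on every $V_\alpha$. On each active mode, $P(\mu^n)$ is a constant $P_n$. Moreover $P_n=1$ for multiples, $|P_n|\le2$ for flat modes, and $P_n=0$ for steep modes.
\item[(c)] For some $\alpha>0$, $Z$ maps $V_\alpha$ holomorphically into the Riemann sphere, with image at positive distance from $\Upsilon$. If $k=3$, any $\alpha<Y/2$ fixed before $m$ will do.
\end{enumerate}
Implied constants in the verification do not depend on $m$ or $n$.

\emph{The case $k=2$.} For $n=(s-g,s+g)$ we have $\gamma_n=m(\lambda+s^2+g^2)/(sg)-m^2$. If $n$ is active, then $0<g<s$ and, for some $\lambda\in[0,\Lambda]$,
\[
\frac sg+\frac gs+\frac\lambda{sg}=m+\mathcal O(1/m).
\]
The last two terms on the left sum to at most $1+\Lambda$, so $s/g\ge m/2$. They are therefore $\mathcal O(1/m)$, which gives $|s-mg|\le Cg/m$. If $s=mg$, then $n$ is a multiple. Otherwise $g\ge m/C$. In that case $\gamma_n'=m/(sg)\le2/g^2=o(1)$ and $|n|\ge s\ge m^2/(2C)$. This proves (a) and shows that no mode is steep, so (b) holds with $P=1$ and $D=0$.

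For (c), $Z$ is a real M\"obius function of $\mu_1/\mu_2$. The preimage of $\Upsilon$ is thus a compact subset of $\C\setminus\R$, and it misses a thin closed sector around the positive axis.

\emph{The case $k=3$.} Put $\ell_n=n_2^2+n_3^2-2n_1^2$, so that $\gamma_n=2m^2(\lambda+n_1^2)/\ell_n$. An active mode has $\ell_n\ge2e^{-4w}m^2n_1^2$. A flat mode has $|n|^2\ge\ell_n\ge16m^2$, which proves (a). A steep mode has $\ell_n<16e^{9w}m^2$. Hence there are finitely many steep modes, and they satisfy $n_1=\mathcal O(1)$ and $\ell_n\asymp m^2$.

The function $\vartheta(\mu)=(\mu_3-\mu_2)/(\mu_2+\mu_3-2\mu_1)$ takes a constant value $\vartheta_n$ on each active mode, and $|\vartheta_n|\le1+2n_1^2/\ell_n\le2$. On multiples it equals $2/m$. Suppose that a steep mode $n=(n_1,s-g,s+g)$ also had $\vartheta_n=2/m$. Then
\[
msg=\ell_n/2=s^2+g^2-n_1^2 .
\]
As $|g|<s$, this gives $s\asymp m$ and $0<g=\mathcal O(1)$. So $s(s-mg)=n_1^2-g^2$ is bounded, which for large $m$ forces $s=mg$ and $g=n_1$. Then $n$ is a multiple, a contradiction.

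By Weierstrass approximation followed by a small interpolation correction, there is thus a polynomial $P_0$ with $P_0(2/m)=1$, $P_0(\vartheta_n)=0$ for all steep $n$, and $|P_0|\le2$ on $[-2,2]$. Take $P=P_0(\vartheta)$ and $D=\deg P_0$. Then $Q$ is a polynomial in
\[
\frac{\vartheta}{Z+1}=\frac{\mu_3-\mu_2}{(2m^2-2)\mu_1+\mu_2+\mu_3}\quad\text{and}\quad
\frac1{Z+1}=\frac{\mu_2+\mu_3-2\mu_1}{(2m^2-2)\mu_1+\mu_2+\mu_3}.
\]
On $V_\alpha$, the denominator has real part at least $\cos\alpha\sum_j|\mu_j|$. This proves (b).

For (c), $Z$ is a M\"obius function of $\rho=\mu_1/(\mu_2+\mu_3)$, with inverse $\rho=Z/(2m^2+2Z)$. On $V_\alpha$ we have $|\arg\rho|\le2\alpha$, whereas $Z\in\Upsilon$ gives $|\arg\rho|=Y+o(1)$. The claim is proved.

\paragraph{Step 2: solving the equation on $\Omega$.}
We first check that the maps of multiples and flat modes send $\Omega$ into itself.

For $j\ge3$ and $\zeta\in\Omega$, the point $(\zeta+j^2-1)/j^2$ has modulus between $\frac89\sin Y$ and $e^{5w}$, and its argument is at most $|\arg\zeta|$ in absolute value. So it lies in $\Omega$. These maps also send $I$ into $I$.

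For a flat mode, $\gamma_n(\Omega)$ lies within $2e^{5w}|\gamma_n'|\le e^{-4w}/4$ of a point of $[e^{-4w},e^{4w}]$. Also $|\operatorname{Im}\gamma_n(\zeta)|\le|\gamma_n'|e^{5w}|\arg\zeta|$ and $\operatorname{Re}\gamma_n(\zeta)\ge\frac34e^{-4w}$. Hence
\begin{equation}\label{eq:flat}
\gamma_n(\Omega)\subset\Omega,\qquad|\arg\gamma_n(\zeta)|\le\tfrac12|\arg\zeta| .
\end{equation}

Let $L\ge1$. Write $\log\zeta=w(x+iy)$ with $x,y$ real, and define the holomorphic cutoff
\[
G(\zeta)=\sqrt{L/\pi}\int_{-2}^2e^{-L(x+iy-x')^2}\,dx' .
\]
The Gaussian tail bound gives
\begin{equation}\label{eq:cutoff}
|G(\zeta)|\le e^{Ly^2-L(|x|-2)_+^2}\ \text{ on }\Omega,\qquad|1-G|\le e^{-L}\ \text{ on }I .
\end{equation}
Consider the Banach space of functions $u$ that are continuous on $\Omega$ and holomorphic inside, with norm $\|u\|_L=\sup_\Omega|u|e^{-Ly^2}$. Define
\[
\mathcal Ku=\sum_{j=3,5,\dots}\frac{W_{jn^*}}{W_{n^*}}\,u\circ\gamma_{jn^*}+\sum_{n\text{ flat}}P_n\frac{W_n}{W_{n^*}}\,(Gu)\circ\gamma_n .
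\]
We have $\|u\circ\gamma_{jn^*}\|_L\le\|u\|_L$. For flat $n$, \eqref{eq:flat} and \eqref{eq:cutoff} give
\[
|(Gu)(\gamma_n(\zeta))|\le\|u\|_L\,e^{2L(y/2)^2}\le\|u\|_L\,e^{Ly^2}.
\]
By (a), (b) and Lemma~\ref{lem:weights}, the operator norm of $\mathcal K$ is at most $Ce^{-|n^*|/2}$, with $C$ independent of both $m$ and $L$. Fix $m$ so large that (a)--(c) hold and this norm is at most $1/2$. From now on, constants may depend on $m$ but not on $L$, $n$ or $\zeta$.

The Neumann series gives $u$ with $u+\mathcal Ku=F/W_{n^*}$ and $\|u\|_L\le2\sup_\Omega|F/W_{n^*}|\le C$. Put $\Phi=Gu$. Since $2y^2\le\delta$ on $\Omega$, \eqref{eq:cutoff} yields
\begin{equation}\label{eq:Phi}
|\Phi|\le Ce^{\delta L}\ \text{ on }\Omega,\qquad|\Phi|\le Ce^{-L}\ \text{ on the two \emph{end zones} }\Omega\cap\{|x|\ge4\}.
\end{equation}
The multiples map $I$ into $I$, where $|\Phi-u|\le Ce^{-L}$. Consequently, on $I$,
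\begin{equation}\label{eq:local}
\sum_{n\text{ multiple or flat}}P_nW_n\,\Phi\circ\gamma_n=W_{n^*}(u+\mathcal Ku)+\mathcal O(e^{-L})=F+\mathcal O(e^{-L}).
\end{equation}

\paragraph{Step 3: a global test function.}
Orient $\Upsilon$ as part of $\partial\Omega$, and set
\[
\Psi(\zeta)=\frac1{2\pi i}\int_\Upsilon\frac{(\xi+1)^D\,\Phi(\xi)}{\xi-\zeta}\,d\xi .
\]
This function is holomorphic on the Riemann sphere minus $\Upsilon$, and $|\Psi(\zeta)|\le Ce^{\delta L}/\operatorname{dist}(\zeta,\Upsilon)$. Uniformly for $\zeta\in\R\cup\{\infty\}$,
\begin{equation}\label{eq:cauchy}
\Psi(\zeta)=\begin{cases}(\zeta+1)^D\Phi(\zeta)+\mathcal O(e^{-L}),&\zeta\in\Omega,\\ \mathcal O(e^{-L}),&\zeta\notin\Omega.\end{cases}
\end{equation}
To see this, fix in each end zone two simple smooth arcs that join the endpoints of $\Upsilon$ in that zone and cross the real axis once, at different points. Every real $\zeta$ is at least a fixed distance from one of the two. Close $\Upsilon$ with these arcs. By \eqref{eq:Phi}, they contribute $\mathcal O(e^{-L})$. The closed contour encloses $\zeta$ exactly when $\zeta\in\Omega$, except possibly when $\zeta$ lies in an end zone, where $\Phi(\zeta)=\mathcal O(e^{-L})$. Cauchy's formula gives \eqref{eq:cauchy}.

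Define $\psi(\mu)=Q(\mu)\Psi(Z(\mu))$. By (b) and (c), it is holomorphic near $V_\alpha$ and satisfies $|\psi|\le Ce^{\delta L}$ on $V_\alpha$. For $\zeta\in I$, (b), \eqref{eq:Phi} and \eqref{eq:cauchy} give
\[
\psi(\mu^n)=\begin{cases}P_n\Phi(\gamma_n(\zeta))+\mathcal O(e^{-L}),&n\text{ a multiple or flat},\\0,&n\text{ steep},\\ \mathcal O(e^{-L}),&n\text{ not active}.\end{cases}
\]
The weights are absolutely summable, so \eqref{eq:local} gives $\T\psi=F+\mathcal O(e^{-L})$ on $I$.

\paragraph{Step 4: the signal.}
Apply Lemma~\ref{lem:realize} with the same $L$. Since $\delta\le1/4$, we obtain $f\in\mathcal F$ with
\[
\sup_I|\E f(A)-F|\le Ce^{-L/2},\qquad\|f\|\le Ce^{(2\delta+\pi/(2\alpha)-1)L}.
\]
Taking $L=2\log(2C/\varepsilon)$, with $C\ge1$, proves \eqref{eq:goal} with
\[
\eta=4\delta+\pi/\alpha-2 .
\]
For $k=2$, take $\delta=1/4$ and $Y=3\pi/4$. Then $m$ and $\alpha$, and hence $\eta$, depend only on $R$ and $\beta$. For $k=3$, we may take $\delta$ arbitrarily small, $Y$ close to $\pi$ and $\alpha$ close to $\pi/2$. This makes $\eta$ arbitrarily small.
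\end{proof}

\section{Proofs of Theorem \ref{thm:icl} and the Corollaries}\label{app:icl}

\begin{proof}[Proof of Theorem \ref{thm:icl}]
Let $s_\G=\E[S\tphi\mid\G]$, and let $\hat s$ be the average of $S^l\tphi^l$ over the context. The signal property gives $\|s_\G-\Sigma\bar\theta_\G\|\le B\varepsilon$. So for small $\varepsilon_0$, the eigenvalues of $\Xi=\E[s_\G s_\G^\top]$ are bounded above and below by positive constants. Put $V=\E\operatorname{Cov}(S\tphi\mid\G)$, so that $0\preceq V\preceq b^2B^2I_d$.

The query feature is independent of the context, and the query demonstration is independent of the context given $\G$. Hence
\[
\nabla L_N(U)=(\Xi+V/N)\,U\,\Sigma-\Xi .
\]
Thus $L_N$ is strongly convex, its minimizer $U_N^*=(\Xi+V/N)^{-1}\Xi\Sigma^{-1}$ has bounded norm, and
\[
U_N^*-\Sigma^{-1}=-(\Xi+V/N)^{-1}(V/N)\Sigma^{-1}.
\]
This proves Part (i). For the new group, write $s$ and $\bar\theta$ for $s_{\G_{\rm new}}$ and $\bar\theta_{\G_{\rm new}}$. Then
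\[
\hat o^q-\bar\theta^\top\tphi^q=(s-\Sigma\bar\theta)^\top\Sigma^{-1}\tphi^q+(\hat s-s)^\top U_N^*\tphi^q+s^\top(U_N^*-\Sigma^{-1})\tphi^q .
\]
The three terms have second moments at most $C\varepsilon^2$, $Cb^2/M$ and $Cb^4/N^2$, which proves Part (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:icl}]
In the general design, use Theorem~\ref{thm:general} and let $\varepsilon\to0$ so slowly that $b^2/M\to0$. In the repeated design, use Theorem~\ref{thm:rates} with $\varepsilon=M^{-1/(2+2\eta)}$. In each case $b^4/N^2\le(b^2/M)^2$ is of lower order.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:drift}]
Take $\beta=1/(2k)$ and $h(r)=r_1$ in Appendices~\ref{app:general} and~\ref{app:rates}. The resulting statistic satisfies $|\sqrt c\,\E S-r_1|\le\varepsilon$. Let $b$ be the sum of the norms $\|f\|$ of its components. By Lemma~\ref{lem:weights}, $\E S^2\le Cb^2/c$. Thus, given the annotator's parameters, $S'=\sqrt2\,S/\pi$ satisfies
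\[
|\E S'-v_1|\le\frac{\varepsilon}{2a},\qquad\E S'^2\le\frac{Cb^2}{a^2}.
\]
Its average over $M$ annotators has squared error at most $CC_0(\varepsilon^2+b^2/M)$. Choose $\varepsilon$ as in the previous proof.
\end{proof}

\section{Two Useful Lemmas}\label{app:lemmas}

\begin{lemma}[Mode Expansion]\label{lem:weights}
Let $\lambda$ range over $[0,\Lambda]^K$ or, in the repeated design, over a compact subset of $\C\setminus(-\infty,-1]$. Uniformly in $\lambda$ and $n$,
\[
|W_n(\lambda)|\asymp e^{-\pi|n|/2}\prod_jn_j^{2\beta-1}.
\]
Consequently, for every mode $n^*$,
\[
\sum_{|n|\ge\frac32|n^*|}\sup_\lambda|W_n/W_{n^*}|\le Ce^{-|n^*|/2}.
\]
Moreover, for $\lambda\in[0,\Lambda]^K$ and $f\in\mathcal F$, we have $\E|f(A)|^2\le C\|f\|^2$ and
\begin{equation}\label{eq:expansion}
\E f(A)=\sum_nW_n(\lambda)\prod_j(\mu_j^n)^{1-\beta}\int_{(0,\infty)^k}f(y)\,e^{-\mu^n\cdot y}\,dy .
\end{equation}
\end{lemma}

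\begin{proof}
On the stated sets, $|\kappa|\asymp1$ and $|\mu_j^n|\asymp n_j^2$. Also $H(\bar\lambda+|n|^2)\ne0$: in the repeated design a zero would require $K\lambda\le-|n|^2-1\le-K$. For large $|n|$ we have $\sqrt{\bar\lambda+|n|^2}=|n|+\mathcal O(1/|n|)$. This gives the first estimate. The sum of ratios is then at most a polynomial in $|n^*|$ times $e^{-\pi|n^*|/4}$, which gives the second.

On the positive orthant, $A$ has density $y\mapsto\int_0^\infty p_{\lambda_K}(t)\prod_{j\le k}p_{\lambda_j}(t+y_j)\,dt$. Expand the $k$ factors in the product by \eqref{eq:exit}, and use
\[
\int_0^\infty p_{\lambda_K}(t)\,e^{-t\sum_j\mu_j^n}\,dt=\frac{H(\lambda_K)}{H(\bar\lambda+|n|^2)} .
\]
This factor decays exponentially in $|n|$, so Fubini's theorem applies and gives \eqref{eq:expansion}. The same absolutely convergent expansion applies to $\prod_jy_j^{-2\beta}$, because $2\beta<1$. It gives the second moment bound.
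\end{proof}

The second lemma is a form of Mellin inversion with a spectral cutoff.

\begin{lemma}[From Test Functions to Statistics]\label{lem:realize}
Let $\psi$ be homogeneous of degree zero and holomorphic near $V_\alpha$, with $|\psi|\le b$ on $V_\alpha$. For every $L\ge1$ there is a complex-valued $f\in\mathcal F$ with
\[
\sup_{\lambda\in[0,\Lambda]^K}|\E f(A)-\T\psi(\lambda)|\le CbL^{2k}e^{-L},\qquad\|f\|\le CbL^{2k}e^{(\pi/(2\alpha)-1)L},
\]
where $C$ depends only on $k,\alpha,\beta,\Lambda$.
\end{lemma}

\begin{proof}
In the coordinates $x_j=\log(\mu_j/\mu_1)$, put
\[
\psi_L(x)=\psi(x)\prod_{j=2}^k\bigl(1+e^{-L}\cosh(x_j/2)\bigr)^{-1}.
\]
At $\mu^n$ we have $|\psi-\psi_L|\le Cb|n|e^{-L}$. So $|\T\psi-\T\psi_L|\le Cbe^{-L}$ by Lemma~\ref{lem:weights}.

On $V_\alpha$ we have $|\operatorname{Im}x_j|\le2\alpha$, and hence $\operatorname{Re}\cosh(x_j/2)\ge\cos\alpha\,\cosh(\operatorname{Re}x_j/2)$. Thus, for any fixed arguments $\arg\mu_j\in[-\alpha,\alpha]$, the function $\psi_L$ decays exponentially in $\operatorname{Re}x$ and has $L^1$ norm at most $CbL^{k-1}$.

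Write $\psi_L(x)=\int\hat\psi_L(\omega)e^{i\omega\cdot x}\,d\omega$ over $\omega=(\omega_2,\dots,\omega_k)$. Put $\omega_1=-\sum_{j\ge2}\omega_j$ and $|\omega|_1=\sum_{j=1}^k|\omega_j|$, so that $e^{i\omega\cdot x}=\prod_{j=1}^k\mu_j^{i\omega_j}$. In the integral defining $\hat\psi_L(\omega)$, shift the contour to $\arg\mu_j=-\alpha\operatorname{sgn}\omega_j$ for $1\le j\le k$. This gives
\[
|\hat\psi_L(\omega)|\le CbL^{k-1}e^{-\alpha|\omega|_1}.
\]
Let $\tilde\psi$ be the inverse transform restricted to $|\omega|_1\le L/\alpha$. Then $|\tilde\psi-\psi_L|\le CbL^{2k}e^{-L}$ for real $x$. On the positive orthant, define
\[
f(A)=\int_{|\omega|_1\le L/\alpha}\hat\psi_L(\omega)\prod_{j=1}^k\frac{A_j^{-\beta-i\omega_j}}{\Gamma(1-\beta-i\omega_j)}\,d\omega .
\]
Since $\sum_j\omega_j=0$, we have $f\in\mathcal F$. The identity
\[
\int_0^\infty y^{-\beta-i\omega}e^{-\mu y}\,dy=\Gamma(1-\beta-i\omega)\,\mu^{\beta-1+i\omega}
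\]
and \eqref{eq:expansion} give $\E f(A)=\T\tilde\psi$, which proves the first bound. Since $\beta<1/2$, Stirling's formula gives $|\Gamma(1-\beta-i\omega_j)|^{-1}\le Ce^{\pi|\omega_j|/2}$. Hence $\|f\|\le CbL^{2k}e^{(\pi/2-\alpha)L/\alpha}$, which is the second bound.
\end{proof}

\end{document}
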